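\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{as}{Assumption}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{Limits of Causal Structure Recovery from the Wiener Phase:\\ A Sign Dichotomy for Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recovering a causal graph from conditional independence tests can take time exponential in the maximum degree $q$. For time series, the phase of the Wiener filter offers a possible shortcut: if the links entering each node have a common phase, it reveals the skeleton at once. Veedu, Melbourne and Salapaka proposed using this property to recover the essential graph in polynomial time from a single frequency. We determine how far that program can go. The answer depends on whether links entering the same node may have opposite signs. If they may not, we give a polynomial-time algorithm for faithful acyclic networks of any degree. If they may, we prove that recovery is NP-hard under randomized reductions, and that no algorithm runs in time $2^{o(q)}\mathrm{poly}(n)$ on $n$ nodes under the randomized exponential time hypothesis. This is tight, since time $2^q\mathrm{poly}(n)$ suffices. The lower bound applies to arbitrary algorithms, on fully observed, well-conditioned networks with an inverse-polynomial faithfulness margin. It holds for stable first-order vector auto-regressive (VAR) models observed at one frequency, for higher-order VAR models observed at every FFT frequency, and for two-sided models whose whole spectrum is given. In the first two cases, time-domain regression recovers the directed graph in polynomial time. The proof constructs exponentially many fully connected acyclic networks with aligned phases and exactly the same spectrum.
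\end{abstract}

\section{Introduction and literature survey}
Under faithfulness, observational data determine a directed acyclic graph (DAG) up to Markov equivalence, that is, they determine its essential graph \cite{sgs,vp}. The PC algorithm finds this graph with $n^{O(q)}$ conditional independence (CI) tests. Later methods need a number of tests that is exponential only in the in-degree \cite{marvel}, or in the largest undirected clique of the essential graph \cite{fzu}. Both articles also prove exponential lower bounds for algorithms that see the data only through CI tests. A coarser description of the graph can be learned with polynomially many tests \cite{szu}. For score-based learning, NP-hardness in the large-sample limit was established in \cite{chm}, using discrete distributions with hidden variables.

Time series carry information that static data lack. Delays can be exploited by regression \cite{granger}. The power spectral density (PSD) determines a minimum-phase network, and in general the networks sharing a PSD are governed by a Riccati equation \cite{hyg}. The support of the multivariate Wiener filter gives the moral graph \cite{ms}. When the links entering each node have a common phase, as in many physical networks, the phase of the filter distinguishes neighbors from spouses \cite{talukdar}. Building on this, Veedu, Melbourne and Salapaka \cite{vms} proposed the Wiener-Phase algorithm. It is intended to find the essential graph from a constant number of frequencies, spending $O(n^3q^2)$ operations on the colliders.

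The collider rule of that algorithm fails on a five-node example (Section~\ref{sec:example}). One may still ask whether its goal is attainable, and the lower bounds above do not answer this question. An algorithm that reads phases is not limited to CI tests. Moreover, a common phase is a strong restriction on the spectrum. It exposes the skeleton, and it forces all Wiener coefficients of a childless node onto one line in $\mathbb C$. A proposed causal order can therefore be tested one node at a time, and a hard instance must defeat this test as well.

This article makes three contributions. Call a node \emph{mixed} if two of its incoming links have opposite signs, and let $s$ be the largest number of mixed neighbors of a node. First, the essential graph can be recovered from one frequency in time $\mathrm{poly}(n)\sum_{k\le s}\binom qk$. This is polynomial when no node is mixed. Second, exponential dependence on $s$, and on $q$, is unavoidable under a standard complexity hypothesis. Third, the hard instances can be taken to be VAR models that are easy in the time domain, so restricting attention to FFT frequencies can cost exponential time.

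Two ideas come from earlier work. Our algorithm grows an ancestral set by discarding descendants of colliders, as in \cite{szu,fzu}; the new step is a short list of conditioning sets obtained from the signs of the phases. Our hard graphs are complete DAGs with one edge removed, the shape behind the query lower bounds of \cite{zsu,fzu}; the new step is to hide the separating set in an explicit spectrum with exactly aligned phases.

\emph{Notations:} $\ii$ is the imaginary unit, $A^\top$ the transpose, $A^*$ the conjugate transpose, and $\|\cdot\|$ the Euclidean or spectral norm. $A_{ST}$ is the submatrix with rows $S$ and columns $T$, and $e_v$ is a coordinate vector. $Pa(v)$ and $Nb(v)$ are the parents and the neighbors of $v$. The FFT frequencies are $\Omega_N=\{2\pi k/N:0\le k<N\}$. The indicator of a statement is written $[\,\cdot\,]$.

\section{Preliminaries}
\subsection{Linear Dynamic Influence Models (LDIM)}
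An LDIM on a set $V$ of $n$ nodes is a relation $\widehat X(\omega)=H(\omega)\widehat X(\omega)+\widehat E(\omega)$, where $H$ has zero diagonal and the noise has PSD $\Phi_E=\mathrm{diag}(\phi_v)\succ0$. As in \cite{vms}, impulse responses may be two-sided. The graph $G$ has an edge $u\to v$ when $H_{vu}$ is not identically zero. Throughout, $G$ is a DAG and $q=\max_v|Nb(v)|$. The PSD $\Phi$ of $X$ satisfies
\begin{equation}\label{eq:psd}
\Phi^{-1}=(I-H)^*\Phi_E^{-1}(I-H).
\end{equation}
For distinct $u,v\notin S$, put $\Phi_{uv\cdot S}=\Phi_{uv}-\Phi_{uS}\Phi_{SS}^{-1}\Phi_{Sv}$. This vanishes exactly when $X_v$ has coefficient zero in the Wiener projection of $X_u$ on $X_{S\cup\{v\}}$. Deciding whether it vanishes is a \emph{CI test}. The coefficient of $X_u$ in the projection of $X_v$ on all other processes is $W_v[u]=-(\Phi^{-1})_{vu}/(\Phi^{-1})_{vv}$.

\subsection{Graph definitions}
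Every node counts as its own ancestor and descendant. A set is \emph{ancestral} if it contains the ancestors of its members. The \emph{moral graph} is obtained by joining nodes with a common child and dropping directions. We use three standard facts \cite{lauritzen,vp,meek}.
\begin{itemize}
\item[(G1)] $S$ d-separates $u$ and $v$ if and only if it separates them in the moral graph of the subgraph induced by the ancestors of $S\cup\{u,v\}$. In that case $\Phi_{uv\cdot S}=0$, by the Markov property of a complex Gaussian vector with covariance $\Phi(\omega)$.
\item[(G2)] If $Pa(v)\subseteq S$, $u\notin S$, and $S\cup\{u\}$ contains no descendant of $v$, then $S$ d-separates $u$ and $v$.
\item[(G3)] If $S$ d-separates $u$ and $v$, then a common neighbor is a common child exactly when it lies outside $S$. The skeleton and these colliders determine the essential graph in polynomial time.
\end{itemize}

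\subsection{Graph/Topology learning}
The following assumptions refer to a fixed frequency $\omega$.
\begin{as}\label{as:1}
For any two parents $u,u'$ of a node $v$, the product $H_{vu}\overline{H_{vu'}}$ is real.
\end{as}
\begin{as}\label{as:2}
For every edge $u\to v$, $\Im H_{vu}\ne0$.
\end{as}
\begin{as}[Faithfulness]\label{as:3}
$\Phi_{uv\cdot S}=0$ only if $S$ d-separates $u$ and $v$.
\end{as}
These are the hypotheses of \cite{vms}. There, the first is stated as equality of the angles $\arctan(\Im H_{vu}/\Re H_{vu})$, which is equality of phases modulo $\pi$. It could also be read modulo $2\pi$. The next definition lets us treat both readings.

\begin{defn}
A node $v$ is \emph{pure} if $H_{vu}\overline{H_{vu'}}>0$ for all $u,u'\in Pa(v)$, and \emph{mixed} otherwise. We write $s$ for the largest number of mixed nodes in any $Nb(v)$.
\end{defn}
Thus $s\le q<n$, and equality of phases modulo $2\pi$ gives $s=0$.

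\begin{lemma}[\cite{talukdar,vms}]\label{lem:skeleton}
Under Assumptions \ref{as:1} and \ref{as:2}, $\Im W_v[u]\neq0$ if and only if $u$ and $v$ are adjacent. If $u\to v$, then $\Im W_v[u]$ has the sign of $\Im H_{vu}$, and $\Im W_u[v]$ has the opposite sign.
\end{lemma}
\pf By \eqref{eq:psd}, $(\Phi^{-1})_{vu}=-H_{vu}/\phi_v-\overline{H_{uv}}/\phi_u+\sum_k\overline{H_{kv}}H_{ku}/\phi_k$. The sum is real, and at most one of the first two terms is non-zero. \done

A model has \emph{margin} $\tau>0$ at $\omega$ if the eigenvalues of $\Phi$ lie in $[\tau,1/\tau]$ and every non-zero $\Phi_{uv\cdot S}$ and $\Im W_v[u]$ has modulus at least $\tau$. An algorithm is \emph{given} $\Phi(\omega)$ if it may request any entry to $p$ bits, at cost $p$. With a known margin $\tau$, a CI test needs only $O(\log(n/\tau))$ bits of each entry.

\section{Main Results}
\subsection{Recovering the Essential Graph when Few Nodes are Mixed}
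\begin{theorem}\label{thm:upper}
Suppose that Assumptions \ref{as:1}--\ref{as:3} hold at $\omega$ with margin $\tau$. Given $\Phi(\omega)$ and $\tau$, Algorithm~\ref{alg:sign} returns the essential graph in time
\[
\mathrm{poly}\big(n,\log(1/\tau)\big)\sum_{k=0}^{s}\binom qk .
\]
It does not need to know $s$ or the mixed nodes. If $s=0$, it makes $O(n^4(q^2+1))$ CI tests.
\end{theorem}
\pf See Appendix \ref{app:upper}.

\subsection{Exponential Time is Necessary when Signs are Mixed}
The randomized exponential time hypothesis (rETH) states that, for some $\eta>0$, no bounded-error algorithm decides 3-SAT on $r$ variables in time $O(2^{\eta r})$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Fix $\omega_0\in(0,\pi)$ and $N\ge3$, and consider any one of three inputs:
\begin{itemize}
\item[(a)] $\Phi(\omega_0)$, for a stable VAR model of order $1$;
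\item[(b)] $\Phi(\omega)$ for all $\omega\in\Omega_N$, for a stable VAR model of order $N-1$;
\item[(c)] $\Phi(\omega)$ for all $\omega$, for a model $X(t)=F\,(X(t+1)-X(t-1))+E(t)$.
\end{itemize}
In each case, promise that the noise is white with covariance a known multiple of $I$, and that $G$ is a DAG with exactly one non-adjacent pair. Promise also that, at every given frequency with $\sin\omega\ne0$, Assumptions \ref{as:1}--\ref{as:3} hold with margin $n^{-C}\sin^4\omega$ and the eigenvalues of $\Phi(\omega)$ lie in $[1/2,2]$.

Then no randomized algorithm finds the essential graph with probability $2/3$ in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$. Under rETH, none does so in time $2^{o(n)}$. In particular, none does so in time $2^{o(q)}\mathrm{poly}(n)$ or $2^{o(s)}\mathrm{poly}(n)$.
\end{theorem}
\pf See Section \ref{sec:lowerproof}.

\medskip
The sum in Theorem~\ref{thm:upper} is at most $2^q$. Hence, under rETH, the worst-case cost of recovery under Assumptions \ref{as:1}--\ref{as:3} is $2^{\Theta(q)}\mathrm{poly}(n)$, and it drops to a polynomial when phases agree modulo $2\pi$. The obstruction is computational: by Theorem~\ref{thm:upper}, an estimate of $\Phi$ with inverse-polynomial error already determines the answer.

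\subsection{Time Domain versus Frequency Domain}
For a stable model $X(t)=FX(t-1)+E(t)$ we have
\[
F=\mathbb E[X(t)X(t-1)^\top]\;\mathbb E[X(t)X(t)^\top]^{-1}.
\]
The Yule--Walker equations likewise give the coefficients of a model of order $N-1$. In our instances for (a) and (b), these linear systems are well conditioned and every edge coefficient is at least inverse polynomial. Regression therefore recovers the whole directed graph in polynomial time. Recovering just the essential graph from the PSD at the selected frequencies takes exponential time under rETH.

\section{Complexity Analysis}
\subsection{A Short List of Conditioning Sets}
Write $u\Rightarrow v$ if $\Im W_v[u]>0$. By Lemma~\ref{lem:skeleton}, this orients every edge of the skeleton, though not necessarily as in $G$. For $R\subseteq V$ and $v\in R$, an \emph{interval at $v$} is either the empty set or a set
\[
\{u,w\}\cup\{x\in Nb(v)\cap R:\ u\Rightarrow x\Rightarrow w\},\qquad u,w\in Nb(v)\cap R,
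\]
where $u=w$ is allowed. There are at most $q^2+1$ intervals at $v$.

\begin{lemma}\label{lem:interval}
Under Assumptions \ref{as:1} and \ref{as:2}, if $Pa(v)\cap R$ is a clique, then it differs from some interval at $v$ only in mixed neighbors of $v$.
\end{lemma}
\pf A pure node $x$ cannot have parents $u,w$ with $u\Rightarrow x\Rightarrow w$, because $\Im H_{xu}$ and $\Im H_{xw}$ would have opposite signs.

Let $K$ be the set of pure nodes in $Pa(v)\cap R$. If $K$ is empty, take the empty interval. Otherwise, note that $\Rightarrow$ has no cycle in $K$, since the topologically last node of a cycle would contradict the first sentence. So $\Rightarrow$ orders the clique $K$ linearly. Let $u$ be its first node and $w$ its last. Their interval contains $K$. Any other pure node $x$ of the interval is a child of $v$, and so is later than $u$ and $w$. Being adjacent to both, it has both as parents, which is impossible. \done

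Appendix~\ref{app:upper} shows that parent sets of this special kind suffice to find a separator for every non-adjacent pair.

\subsection{Networks with a Common Spectrum}
For a real square matrix $M$ and a small real $\eps\neq0$, consider $(I-\ii\eps M)\widehat X=\widehat E$ with $\Phi_E=I$. Dividing each row by its diagonal entry gives an LDIM with
\[
H_{vu}=\frac{\ii\eps M_{vu}}{1-\ii\eps M_{vv}}\qquad(u\ne v).
\]
Its edges are the non-zero off-diagonal entries of $M$, and Assumptions \ref{as:1} and \ref{as:2} hold automatically. Its PSD $\Phi_\eps$ is given by
\begin{equation}\label{eq:model}
\Phi_\eps^{-1}=I-\ii\eps J+\eps^2Q,\qquad J=M-M^\top,\qquad Q=M^\top M .
\end{equation}
Expanding the inverse,
\begin{equation}\label{eq:taylor}
\Phi_\eps=I+\ii\eps J-\eps^2P+\ii\eps^3\Theta+\cdots,\qquad P=Q+J^2,
\end{equation}
with $\Theta$ real and antisymmetric.

\begin{defn}
Matrices on the same node set are \emph{equivalent} if they have the same $J$ and $Q$. A matrix is \emph{complete} if its nodes can be ordered so that, for $u\neq v$, $M_{vu}\ne0$ exactly when $u$ precedes $v$. A \emph{family} is a set of equivalent complete matrices.
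\end{defn}
The members of a family have the same spectrum for every $\eps$, although their causal orders may differ. The core of the construction is a fixed family in which any one of three nodes can come first.

\begin{lemma}[Switch]\label{lem:switch}
There are a set $\cW$ of $13$ nodes, nodes $y_1,y_2,y_3\in\cW$, and a family $\{\Sigma_1,\Sigma_2,\Sigma_3\}$ on $\cW\cup\{o\}$ with algebraic entries, such that:
\begin{itemize}
\item[(S1)] the order of $\Sigma_k$ begins with $y_k,o$, its row $y_k$ is zero, and its row $o$ is $e_{y_k}^\top$;
\item[(S2)] each diagonal entry takes at most two values as $k$ varies;
\item[(S3)] $\theta:=P_{y_1y_2}+(J_{y_1y_2})^2\le-2$.
\end{itemize}
\end{lemma}
\pf See Appendix \ref{app:switch}.

\medskip
We use one switch for each variable and each clause of a formula. Property (S2) allows us to add links from literals to clauses while keeping all settings of the switches equivalent. The spectrum can then be computed from an arbitrary setting, while a satisfying assignment supplies an acyclic one. Property (S3) is used to prove faithfulness.

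\begin{theorem}\label{thm:encode}
From a 3-CNF formula $\varphi$ with $r$ variables and $m$ clauses, one can specify real matrices $J,Q$ of size $n\le30(r+m)+2$ and a rational $\eps_0\ge n^{-O(1)}$, all computable to $p$ bits in time $\mathrm{poly}(n,p)$. If $\varphi$ has exactly one satisfying assignment, then there is a matrix $M$ with these $J$ and $Q$, and with $\eps_0\|M\|\le1/n$, such that:
\begin{itemize}
\item[(i)] The graph of $M$ is a DAG with exactly one non-adjacent pair $a,b$. Each literal of $\varphi$ is a node, and it is a common child of $a$ and $b$ exactly when the assignment makes it false.
\item[(ii)] For $0<|\eps|\le\eps_0$, the model \eqref{eq:model} satisfies Assumptions \ref{as:1}--\ref{as:3} with margin $\eps^4$, and the eigenvalues of $\Phi_\eps$ lie in $[1/2,2]$.
\end{itemize}
\end{theorem}
\pf See Appendices \ref{app:build} and \ref{app:faith}.

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}
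Take $M$ and $\eps_0$ from Theorem~\ref{thm:encode}. Each type of input is realized as follows.
\begin{itemize}
\item[(a)] Let $X(t)=FX(t-1)+E(t)$ with $F=\cos\omega_0\,I-\eps_0\sin\omega_0\,M$ and noise covariance $\sin^2\omega_0\,I$. Then $\|F\|<1$ for large $n$, and
\[
I-e^{-\ii\omega_0}F=\ii e^{-\ii\omega_0}\sin\omega_0\,(I-\ii\eps_0M).
\]
Hence $\Phi(\omega_0)=\Phi_{\eps_0}$.
\item[(b)] Let $X(t)=\frac{\eps_0}2M\,(X(t-N+1)-X(t-1))+E(t)$ with noise covariance $I$. This is stable because $\eps_0\|M\|<1$. On $\Omega_N$ we have $e^{-\ii(N-1)\omega}=e^{\ii\omega}$, so $\Phi(\omega)=\Phi_{\eps_0\sin\omega}$ there.
\item[(c)] Let $F=\frac{\eps_0}2M$ with noise covariance $I$. Then $\Phi(\omega)=\Phi_{\eps_0\sin\omega}$ for every $\omega$.
\end{itemize}
In all three cases the input can be computed from $J$ and $Q$ alone, and the promises hold when $\varphi$ has exactly one satisfying assignment.

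Suppose that an algorithm finds the essential graph in time $T(n)$. Run it for $T(n)$ steps, read an assignment from its output using (i), and check that assignment. This distinguishes unsatisfiable formulas from uniquely satisfiable ones in time $\mathrm{poly}(n,T(n))$, where $n=O(r+m)$. Call this task Unique 3-SAT.

By \cite{vv}, and because the usual conversion to 3-CNF preserves the number of solutions, a randomized polynomial-time algorithm for Unique 3-SAT implies $\mathrm{NP}=\mathrm{RP}$.

Now let $T(n)=2^{o(n)}$. For every $\eta>0$, the sparsification lemma \cite{ipz} writes $\varphi$, in time $2^{\eta r}\mathrm{poly}(r)$, as a disjunction of at most $2^{\eta r}$ 3-CNF formulas on the same variables, each with $O_\eta(r)$ clauses. If $\varphi$ has at most one solution, so has each of them. Thus Unique 3-SAT has a randomized $O(2^{\eta r})$-time algorithm for every $\eta>0$. By \cite{cikp}, the same then holds for 3-SAT, which contradicts rETH. \done

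\section{Limitations and Future Works}
Theorem~\ref{thm:lower} is a worst-case statement about highly structured networks. Its margin is inverse polynomial with a large exponent, and it says nothing about constant margins. When $s$ is much smaller than $q$, the two bounds differ by a factor of order $\log(q/s)$ in the exponent. Parts (a) and (b) concern the PSD at the selected frequencies, which determines all Wiener filters there. They do not cover methods that extract further information from the leakage in finite FFT windows. Part (c) uses two-sided filters, which \cite{vms} allows. We claim no hardness for the whole spectrum of a causal minimum-phase network, which determines the network \cite{hyg}.

\section{An Example}\label{sec:example}
Let nodes $1$ and $2$ both be parents of $3$ and of $4$, and let $3$ and $4$ be the parents of $5$. Take each link to be a positive multiple of $e^{-\ii\omega}$, with $0<\omega<\pi$. All nodes are pure, and $3,4$ are non-adjacent spouses with common neighbors $1,2,5$.

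Step 4(c) of the Wiener-Phase algorithm in \cite{vms} declares a common neighbor $x$ to be a collider when $\Phi_{34\cdot\{x\}}\ne0$. Here $\Phi_{34\cdot\{1\}}=H_{32}\overline{H_{42}}\,\phi_2\neq0$. So the source node $1$ is declared a collider, whatever the weights.

For faithful weights, Algorithm~\ref{alg:sign} passes through the ancestral sets $\emptyset$, $\{1,2\}$ and $\{1,2,3,4\}$. It finds the separator $\{1,2\}$ for the pair $3,4$, and identifies $5$ as their only common child.

\section*{Conclusions}
Aligned phases reveal the skeleton of an acyclic linear dynamical network. They also make the essential graph recoverable in polynomial time when the links entering each node have one sign. With both signs allowed, recovery takes time exponential in the degree under rETH, even on networks that time-domain regression identifies easily.

{\small
\begin{thebibliography}{99}
\bibitem{cikp} C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \emph{J. Comput. Syst. Sci.} 74, 2008.
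\bibitem{chm} D. M. Chickering, D. Heckerman and C. Meek. Large-sample learning of Bayesian networks is NP-hard. \emph{J. Mach. Learn. Res.} 5, 2004.
\bibitem{fzu} M. Franquesa Mon\'es, J. Zhang and C. Uhler. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844, 2026.
\bibitem{granger} C. W. J. Granger. Investigating causal relations by econometric models and cross-spectral methods. \emph{Econometrica} 37, 1969.
\bibitem{hyg} D. Hayden, Y. Yuan and J. Gon\c{c}alves. Network identifiability from intrinsic noise. arXiv:1310.0375.
\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.} 63, 2001.
\bibitem{lauritzen} S. L. Lauritzen. \emph{Graphical Models}. Oxford University Press, 1996.
\bibitem{ms} D. Materassi and M. V. Salapaka. On the problem of reconstructing an unknown topology via locality properties of the Wiener filter. \emph{IEEE Trans. Autom. Control} 57, 2012.
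\bibitem{meek} C. Meek. Causal inference and causal explanation with background knowledge. \emph{UAI}, 1995.
\bibitem{marvel} E. Mokhtarian, S. Akbari, A. Ghassami and N. Kiyavash. A recursive Markov boundary-based approach to causal structure learning. arXiv:2010.04992.
\bibitem{szu} K. Shiragur, J. Zhang and C. Uhler. Causal discovery with fewer conditional independence tests. \emph{ICML}, 2024.
\bibitem{sgs} P. Spirtes, C. Glymour and R. Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2000.
\bibitem{talukdar} S. Talukdar, D. Deka, H. Doddi, D. Materassi, M. Chertkov and M. V. Salapaka. Physics informed topology learning in networks of linear dynamical systems. \emph{Automatica} 112, 2020.
\bibitem{vv} L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theor. Comput. Sci.} 47, 1986.
\bibitem{vms} M. S. Veedu, J. Melbourne and M. V. Salapaka. Causal structure recovery of linear dynamical systems: an FFT based approach. arXiv:2309.02571, 2023.
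\bibitem{vp} T. Verma and J. Pearl. Equivalence and synthesis of causal models. \emph{UAI}, 1990.
\bibitem{zsu} J. Zhang, K. Shiragur and C. Uhler. Membership testing in Markov equivalence classes via independence queries. \emph{AISTATS}, 2024.
\end{thebibliography}}

\newpage
\appendix
\section*{Appendix}
\textbf{Table of Contents}
\begin{itemize}
\item The algorithm and the proof of Theorem \ref{thm:upper} -- Appendix \ref{app:upper}
\item Proof of Lemma \ref{lem:switch} (the switch) -- Appendix \ref{app:switch}
\item Proof of Theorem \ref{thm:encode}(i) (the network) -- Appendix \ref{app:build}
\item Proof of Theorem \ref{thm:encode}(ii) (faithfulness) -- Appendix \ref{app:faith}
\end{itemize}

\section{Wiener-Sign Algorithm}\label{app:upper}
Let $\mathcal C_t(v,R)$ consist of the subsets of $Nb(v)\cap R$ that differ from an interval at $v$ in at most $t$ nodes. It has at most $(q^2+1)\sum_{k\le t}\binom qk$ members.

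\begin{algorithm}[H]
\caption{Wiener-Sign algorithm}\label{alg:sign}
\textbf{Input:} $\Phi(\omega)$ and $\tau$. All zero tests use the threshold $\tau/2$.\\
\textbf{Output:} the essential graph.
\begin{enumerate}
\item Obtain the skeleton and the relation $\Rightarrow$ from $\Im W_v[u]$. Set $t\gets0$.
\item Set $A\gets\emptyset$. While $A\ne V$:
\begin{enumerate}
\item Set $R\gets V\setminus A$ and $Z\gets\emptyset$.
\item For all $v\in R$, $K\in\mathcal C_t(v,R)$ and $u\notin Nb(v)\cup\{v\}$, let $S=(A\cup K)\setminus\{u\}$. If $\Phi_{uv\cdot S}=0$:
\begin{enumerate}
\item record $S$ as a separator of $u,v$;
\item if $u\in R$, add to $Z$ each $x\in R\setminus(K\cup\{u,v\})$ with $\Phi_{uv\cdot S\cup\{x\}}\ne0$.
\end{enumerate}
\item If $Z=R$, go to Step 3. Otherwise set $A\gets V\setminus Z$.
\end{enumerate}
\item If every non-adjacent pair has a recorded separator, return the essential graph given by (G3). Otherwise increase $t$ by one and go to Step 2.
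\end{enumerate}
\end{algorithm}

\noindent\textbf{Proof of Theorem \ref{thm:upper}:} By faithfulness, every recorded set is a d-separator, so any output is correct. Step 2 has at most $n$ rounds, and it makes $O(n^2)$ CI tests for each round, node $v$ and set $K$. It remains to show that the run with $t=s$ finds a separator for every non-adjacent pair.

Consider a round in which $A$ is ancestral, as it is initially. By (G1), $A\cup K$ d-separates two nodes of $R$ in $G$ if and only if $K\subseteq R$ d-separates them in the induced graph $G[R]$. Call $v\in R$ \emph{simple} if $Pa(v)\cap R$ is a clique. Lemma~\ref{lem:interval} gives $Pa(v)\cap R\in\mathcal C_s(v,R)$ for simple $v$. Let $R_0$ be the set of nodes of $R$ all of whose ancestors in $R$ are simple. We claim that $Z=R\setminus R_0$.

\emph{No $x\in R_0$ enters $Z$.} Suppose that $K$ d-separates $u,v$ in $G[R]$. Start from the ancestors of $K\cup\{u,v\}$ in $G[R]$, and add the missing ancestors of $x$ in topological order. When a node is added, none of its children is present and its parents form a clique. The moral graph thus gains one node whose neighbors are already pairwise adjacent, and any path through that node can be shortened to avoid it. So $K$, and hence $K\cup\{x\}$, still separates $u$ from $v$.

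\emph{Every $x\in R\setminus R_0$ enters $Z$.} Let $d$ be the topologically first non-simple ancestor of $x$ in $R$. It has non-adjacent parents $u,v\in R$, named so that $v$ is the later one. Then $v$ is simple, so $K=Pa(v)\cap R$ is tried, and $A\cup K$ d-separates $u,v$ by (G2). The node $x$ is a descendant of $d$. It therefore lies outside $K\cup\{u,v\}$, and conditioning on it opens the path $u\to d\leftarrow v$. This proves the claim.

The set $R_0$ contains the sources of $G[R]$, and $A\cup R_0$ is ancestral. So $A$ stays ancestral and grows to $V$. Finally, let $u,v$ be non-adjacent. Name them so that $v$ enters $A$ in a later round than $u$, or in the same round and later in a topological order. In the round when $v$ enters, $K=Pa(v)\cap R$ is tried, and $(A\cup K)\setminus\{u\}$ is a separator by (G2). \done

\section{Proof of Lemma \ref{lem:switch}}\label{app:switch}
To \emph{append} a node is to add it with a prescribed row and with zeros in the rest of its column. Appending the same row to equivalent matrices keeps them equivalent. It keeps them complete if the row has no zero off-diagonal entry. By block triangularity, appending does not change $\Phi_\eps$, and hence $P$, on the old nodes.

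For $\gamma>d>0$, put $\delta=d^2/\gamma$ and
\[
\Gamma=\begin{pmatrix}\gamma&-d\\d&-\gamma\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}-\delta&d\\d&-\delta\end{pmatrix}.
\]
Direct calculation gives $\Lambda\Gamma+\Gamma^\top\Lambda=0$ and
\begin{equation}\label{eq:blocks}
\Gamma+\Lambda=\begin{pmatrix}\gamma-\delta&0\\2d&-\gamma-\delta\end{pmatrix},\quad
\Gamma-\Lambda=\begin{pmatrix}\gamma+\delta&-2d\\0&\delta-\gamma\end{pmatrix},\quad
\Gamma^\top\Gamma=\begin{pmatrix}\gamma^2+d^2&-2\gamma d\\-2\gamma d&\gamma^2+d^2\end{pmatrix}.
\end{equation}
The matrix $\Gamma^\top$ has the distinct real eigenvalues $\pm\sqrt{\gamma^2-d^2}$, and its eigenvectors have no zero coordinate.

Given a family and an ordered pair $Y=(y,w)$ of its nodes, let $R$ denote the other nodes, and define
\[
D=\Gamma^\top\Gamma-Q_{YY},\qquad \Delta_x=Q_{Yx}-\Gamma^\top J_{Yx}\in\mathbb R^2\quad(x\in R).
\]
The first lemma makes these quantities vanish. The second then produces a copy of $Y$ that can trade places with $Y$.

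\begin{lemma}\label{lem:align}
If $D\succ0$, then three nodes can be appended to give a family with $D=0$ and $\Delta_x=0$ for all $x\notin Y$. For each old $x\in R$, the entry $Q_{xx}$ grows by at most $1+\Delta_x^\top D^{-1}\Delta_x$. If the data are algebraic, so are the new entries.
\end{lemma}
\pf Suppose that we append a node $z$ whose row has $\beta^\top$ on $Y$, $\rho_x$ at $x\in R$, and $\lambda$ on the diagonal. The effect is
\[
D\mapsto D-\beta\beta^\top,\qquad \Delta_x\mapsto\Delta_x+\rho_x\beta,\qquad \Delta_z=(\lambda I+\Gamma^\top)\beta .
\]
Let $\xi$ be an eigenvector of $\Gamma^\top$, and let $\zeta\ne0$ be orthogonal to it. For small $\alpha\in\mathbb R^2$, put
\[
D'=D-\alpha\alpha^\top\succ0,\qquad \beta_1=D'\zeta/\sqrt{\zeta^\top D'\zeta}.
\]
The matrix $D'-\beta_1\beta_1^\top$ is positive semidefinite of rank one and annihilates $\zeta$. So it equals $\beta_2\beta_2^\top$ for a non-zero multiple $\beta_2$ of $\xi$, and $\beta_1,\beta_2$ is a basis.

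Choose $\alpha$ with no zero coordinate, parallel to neither $\xi$ nor $D\zeta$, and such that $D'\zeta=D\zeta-(\alpha^\top\zeta)\alpha$ lies on no coordinate axis and no eigenline of $\Gamma^\top$. Each requirement excludes the zero set of a non-zero polynomial, so arbitrarily small rational choices exist. Such an $\alpha$ is parallel to neither $\beta_1$ nor $\beta_2$.

Append a first node with $\beta=\alpha$ and with all other entries, including the diagonal, equal to $t\ne0$. Every defect $\Delta'_x$, including that of the new node, is now a fixed vector plus $t\alpha$. Hence, for all but finitely many $t$,
\[
\Delta'_x=-\rho_{1x}\beta_1-\rho_{2x}\beta_2\qquad\text{with }\rho_{1x},\rho_{2x}\ne0\text{ for all }x.
\]
Fix a small rational $t$ of this kind. Append a second node $z$ with $\beta=\beta_1$, entries $\rho_{1x}$, and the value of $\lambda$ for which $(\lambda I+\Gamma^\top)\beta_1$ is a multiple $-\rho_{2z}\beta_2$ of $\beta_2$. Here $\rho_{2z}\ne0$, because $\beta_1$ is not an eigenvector. Append a third node with $\beta=\beta_2$, entries $\rho_{2x}$ and $\rho_{2z}$, and $\lambda$ equal to minus the eigenvalue of $\xi$. Now $D$ and all defects vanish, and no new off-diagonal entry is zero.

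Since $D'=\beta_1\beta_1^\top+\beta_2\beta_2^\top$, the entry $Q_{xx}$ grew by $t^2+\rho_{1x}^2+\rho_{2x}^2=t^2+(\Delta'_x)^\top (D')^{-1}\Delta'_x$. This tends to $\Delta_x^\top D^{-1}\Delta_x$ as $\alpha,t\to0$. \done

\begin{lemma}\label{lem:clone}
Suppose that a family has $J_{YY}=\Gamma-\Gamma^\top$, $Q_{YY}=\Gamma^\top\Gamma$ and $Q_{YR}=\Gamma^\top J_{YR}$. Let $Y'=(y',w')$ be new nodes. Extend each member in two ways, with columns listed in the order $R,Y,Y'$:
\begin{itemize}
\item \emph{keep}: append $Y'$ with rows $(J_{YR},\ \Lambda,\ \Gamma-\Lambda)$;
\item \emph{swap}: rename $Y$ as $Y'$, and append $Y$ with rows $(J_{YR},\ \Gamma+\Lambda,\ -\Lambda)$.
\end{itemize}
All these extensions form a family. In it, $P_{yy'}+(J_{yy'})^2=-d^2-\|J_{yR}\|^2$.
\end{lemma}
\pf The extensions are complete by \eqref{eq:blocks}, because $J_{YR}$ and $\Lambda$ have no zero entry. Write $T=J_{YR}$. Both kinds of extension retain $J_{RR}$ and have
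\[
J_{YR}=J_{Y'R}=T,\qquad J_{YY}=J_{Y'Y'}=\Gamma-\Gamma^\top,\qquad J_{Y'Y}=\Lambda .
\]
Both add $T^\top T$ to $Q_{RR}$. The other blocks of $Q$ are as follows.
\[
\begin{array}{c|c|c}
\text{block}&\text{keep}&\text{swap}\\\hline
YR&\Gamma^\top T+\Lambda T&(\Gamma+\Lambda)^\top T\\
Y'R&(\Gamma-\Lambda)^\top T&\Gamma^\top T-\Lambda T\\
YY&\Gamma^\top\Gamma+\Lambda^2&(\Gamma+\Lambda)^\top(\Gamma+\Lambda)\\
Y'Y'&(\Gamma-\Lambda)^\top(\Gamma-\Lambda)&\Gamma^\top\Gamma+\Lambda^2\\
YY'&\Lambda(\Gamma-\Lambda)&-(\Gamma+\Lambda)^\top\Lambda
\end{array}
\]
The two columns agree because $\Lambda$ is symmetric and $\Lambda\Gamma+\Gamma^\top\Lambda=0$. Finally,
\[
P_{YY'}=\Lambda\Gamma-\Lambda^2-TT^\top-(J_{YY}\Lambda+\Lambda J_{YY}).
\]
The first and last terms are antisymmetric. So $P_{yy'}=-\delta^2-d^2-\|J_{yR}\|^2$, while $(J_{yy'})^2=\delta^2$. \done

\noindent\textbf{Construction of the switch.} Start with the single matrix
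\[
\begin{pmatrix}0&0&0&0\\1&0&0&0\\2&1&0&0\\4&1&1&0\end{pmatrix}\qquad\text{on the nodes }y_1,o,w_1,w_2 .
\]
Let $\mu$ be a large integer. For $l=1,2$, put $d_l=l$, and let $\gamma_l>d_l$ solve $\gamma_l-\delta_l=\mu$, where $\delta_l=d_l^2/\gamma_l$. Then $\delta_l=O(1/\mu)$ and $\gamma_l^2=\mu^2+2d_l^2-\delta_l^2$. At stage $l$ we apply Lemmas \ref{lem:align} and \ref{lem:clone} to $Y=(y_1,w_l)$ with parameters $\gamma_l,d_l$, and we call the copy of $y_1$ by the name $y_{l+1}$. The condition on $J_{YY}$ holds because $J_{w_ly_1}=2d_l$. It remains to check that $D\succ0$ at each stage.

At stage 1, $D=\mu^2I+O(\mu)\succ0$ and $\Delta_{w_2}=O(\mu)$. So $Q_{w_2w_2}=O(1)$ after this stage, as $\mu\to\infty$. In the swapped member, column $y_1$ is supported on the rows $y_1,w_1$, where it equals $(\mu,2)$. On those rows, column $w_2$ equals $(-4,-1)$. Hence $Q_{y_1y_1}=\mu^2+4$ and $Q_{y_1w_2}=-4\mu-2$. At stage 2, therefore,
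\[
D=\begin{pmatrix}8-\delta_2^2&2-4\delta_2\\2-4\delta_2&\mu^2+O(1)\end{pmatrix},
\]
which is positive definite for large $\mu$. Fix such a $\mu$.

Let $\Sigma_1,\Sigma_2,\Sigma_3$ result from the choices (keep, keep), (swap, keep) and (keep, swap). There are $3+5+5=13$ nodes besides $o$, and (S1) is immediate. The diagonal entry of $y_1$ takes the values $0,\mu,\mu$. Every other diagonal entry depends on at most one of the two choices, which proves (S2). After stage 1, Lemma~\ref{lem:clone} gives $\theta\le-d_1^2-(J_{y_1o})^2=-2$. In $\Sigma_1$, stage 2 only appends nodes, so $\theta$ is unchanged. This proves (S3). \done

\section{Proof of Theorem \ref{thm:encode}(i)}\label{app:build}
Let $n_0=r+m$. Let $B$ be an integer given by a sufficiently large fixed polynomial in $n_0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The notation $\tO(\cdot)$ also hides a polynomial factor in $n_0$ that does not depend on $B$.

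\subsection{One switch for each variable and clause}
The \emph{template} $M^0$ has one node for each variable, then one node for each clause, and a last node $c$. It is strictly lower triangular. Its entries below the diagonal equal $1$, except that $M^0_{cy}=B^2$ for each variable node $y$.

We replace each template node $y\ne c$ by a \emph{class} of $15$ nodes, three of which are its \emph{options} $y_1,y_2,y_3$. A \emph{setting} $k$ chooses one option in each class.

\begin{lemma}\label{lem:family}
There is a family $\{M_k\}$, indexed by the settings, with the following properties.
\begin{itemize}
\item[(F1)] The order of $M_k$ begins with the chosen options and $c$, and on these nodes $M_k$ equals $M^0$. The remaining nodes follow class by class, variables before clauses.
\item[(F2)] All entries of $M_k$ are $O(B^4)$, and all off-diagonal entries of $J$ have modulus $\Omega(B^{-4})$.
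\item[(F3)] Each diagonal entry takes either one value, or two values at distance $\Omega(B^4)$.
\item[(F4)] In each class, $P_{y_1y_2}+(J_{y_1y_2})^2\le-B^8$.
\item[(F5)] Any given $M_k$ can be computed to $p$ bits in time $\mathrm{poly}(n_0,p)$.
\end{itemize}
\end{lemma}
\pf Process the template nodes $y\ne c$ in order, starting from the family $\{M^0\}$. We check below that $Q_{yy}\le4B^4$ when the round of $y$ begins. Each round has three steps.

\emph{Step 1.} Append a node with entry $1$ at $y$ and on the diagonal, and with entry $\pm1$ at each other node $x$. Choose the sign of an approximation to $Q_{yx}$ with error at most $1/2$. Afterwards $|Q_{yx}|\ge1/2$ for all $x\ne y$.

\emph{Step 2.} Using the updated $Q$, let $h=\sqrt{B^8-Q_{yy}}$. Append a node with entry $h$ at $y$, entry $-Q_{yx}/h$ at each other node $x$, and diagonal entry $0$. Let $R$ denote all nodes other than $y$. Now $Q_{yy}=B^8$ and $Q_{yR}=0$.

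\emph{Step 3.} Take a new copy of the switch, and write $J^\Sigma,Q^\Sigma$ for its matrices $J,Q$. Let
\[
\Pi=\begin{pmatrix}B^4I&0\\0&-J_{yR}\end{pmatrix},
\]
with rows indexed by $\cW,o$ and columns by $\cW,R$. For each member of the family and each $j\in\{1,2,3\}$, rename $y$ as $y_j$. Then append the nodes $v\in\cW\setminus\{y_j\}$ in the order of $\Sigma_j$, giving $v$ the corresponding row of $\Sigma_j\Pi$.

The resulting matrices are complete. The new $J$ has blocks $J_{RR}$, $B^4J^\Sigma_{\cW\cW}$ and $-J^\Sigma_{\cW o}J_{yR}$. The last formula is also correct for row $y_j$, since $J^\Sigma_{y_jo}=-1$. The two unused rows of $\Sigma_j\Pi$ are $0$ and $B^4e_{y_j}^\top$, by (S1). Their Gram matrix is $B^8e_{y_j}e_{y_j}^\top$, which is exactly the contribution of the old column $y$. So the new $Q$ is $(0\oplus Q_{RR})+\Pi^\top Q^\Sigma\Pi$. Neither matrix depends on $j$ or on the member, so we again have a family.

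Properties (F1) and (F3) follow from the construction and (S2). In the product $(J^2)_{y_1y_2}$, the term $-1$ contributed by $o$ in the switch is replaced by $-\|J_{yR}\|^2$. Hence
\[
P_{y_1y_2}+(J_{y_1y_2})^2=B^8(\theta+1)-\|J_{yR}\|^2\le-B^8 .
\]
Later rounds only rename other nodes and append, so (F4) holds.

We turn to the bounds. By the Cauchy--Schwarz inequality, Step 2 multiplies $Q_{xx}$ by at most $1+Q_{yy}/h^2\le1+1/n_0$. So a round changes $Q_{xx}$, for an old node $x\ne y$, to at most
\[
(1+1/n_0)(Q_{xx}+1)+O\big((J_{yx})^2\big).
\]
For an unprocessed template node $x\ne c$ we have $|J_{yx}|=1$. Thus $Q_{xx}\le e\,(B^4+O(n_0))\le4B^4$, as was promised. For any old $x$, the number $|J_{yx}|$ is either $1$ or the modulus of an entry of column $y$, so $(J_{yx})^2\le4B^4$. The nodes of the class of $y$ finish their own round with $Q_{xx}=O(B^8)$. Therefore $Q_{xx}=O(B^8)$ throughout, and all entries are $O(B^4)$.

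The off-diagonal entries created in Steps 1 and 2 have modulus at least $1/(2B^4)$. In Step 3, each $J_{yx}$ is one of these, or a template entry times a non-zero constant of the switch. Each new entry is a non-zero constant of the switch times $B^4$ or $J_{yx}$. This proves (F2).

Each round uses sums, products, one square root and divisions by $h\ge1$, all on polynomially bounded numbers. It therefore amplifies errors by at most a polynomial factor, and $p+O(n_0\log B)$ working bits suffice. The signs in Step 1 are fixed once, by a run at a fixed sufficient precision. This proves (F5). \done

\subsection{Links from literals to clauses}
In a variable class, options $1$ and $2$ are the two \emph{literals} $u,\bar u$ of that variable. The three options of a clause $\ell_1\vee\ell_2\vee\ell_3$ are its \emph{cases}; shorter clauses are padded by repeating a literal. Each case $v$ has a set $\cL(v)$ of required literals, namely
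\[
\{\ell_1\},\qquad\{\bar\ell_1,\ell_2\},\qquad\{\bar\ell_1,\bar\ell_2,\ell_3\}.
\]
An assignment \emph{enables} $v$ if it makes all of $\cL(v)$ true. It enables exactly one case of each clause that it satisfies, and none of any other clause. All nodes other than the literals, the cases and $c$ are \emph{auxiliary}.

For each case or auxiliary node $v$, use (F2) and (F3) to choose $\nu_v,\kappa_v=O(B^4)$, with $\kappa_v\ge1$, such that $(M_k)_{vv}=\nu_v\pm\kappa_v$ for every $k$. Append to every $M_k$ a node $z_v$ whose row has
\begin{itemize}
\item the entry $\kappa_v$ at $v$ and the entry $\nu_v$ on the diagonal;
\item the entry $B^3$ at each $u\in\cL(v)$, if $v$ is a case;
\item the entry $B^5$ at $c$, if $v$ is auxiliary;
\end{itemize}
and zeros elsewhere. Also append a node $z_c$ with a zero row.

Now make the orthogonal change of coordinates that replaces each pair $v,z_v$ by its \emph{halves} $v^\pm=(v\pm z_v)/\sqrt2$. Put $a=c^+$ and $b=c^-$. The nodes of the final network are the literals and the halves, so $n\le30n_0+2$. The resulting matrices $\widetilde M_k$ are all equivalent. Their common $J$ and $Q$ can be computed from any one setting, with no knowledge of a satisfying assignment.

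Suppose that $\varphi$ has exactly one satisfying assignment. Let $k^*$ choose its true literals and its enabled cases, and put $M=\widetilde M_{k^*}$. On the halves of a node $v\ne c$, the diagonal block of $M$ is
\[
\nu_vI+\kappa_v\begin{pmatrix}1&1\\0&0\end{pmatrix}\qquad\text{or}\qquad
\nu_vI-\kappa_v\begin{pmatrix}0&0\\1&1\end{pmatrix},
\]
according as $(M_{k^*})_{vv}$ is $\nu_v+\kappa_v$ or $\nu_v-\kappa_v$. In both cases exactly one edge joins the two halves.

For $u\ne v$, let $\lambda_{vu}\in\{0,B^3,B^5\}$ be the entry of row $z_v$ at $u$, and put $\lambda_{vu}=0$ if $v$ is a literal. If $\lambda_{vu}\ne0$, then $u$ precedes $v$ in $M_{k^*}$. Indeed, by (F1), an auxiliary node follows $c$, a chosen case follows the true literals, and an unchosen case follows all literals.

Now let $u$ precede $v$ in $M_{k^*}$. No edge of $M$ goes from $v$ or its halves to $u$ or its halves. Every entry in the other direction is $(M_{k^*})_{vu}\pm\lambda_{vu}$, multiplied by $1$, $1/\sqrt2$ or $1/2$. These entries have modulus $\Omega(B^{-4})$: if $\lambda_{vu}=B^3$ then $(M_{k^*})_{vu}=1$, and otherwise (F2) applies. The diagonal block on $a,b$ is zero.

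So the graph of $M$ is a DAG in which only $a,b$ are non-adjacent, and they are consecutive in its order. Their common parent set $S^*$ consists of the true literals and both halves of the enabled cases. All other nodes are common children. This proves (i). \done

\section{Proof of Theorem \ref{thm:encode}(ii)}\label{app:faith}
Put $L=B^7$ and $\eps_0=L^{-6}$. Then $\|M\|\le L$, $\eps_0\|M\|\le1/n$, and $|J_{uv}|\ge1/L$ for adjacent $u,v$. For complex $|\eps|\le1/(10L)$, equation \eqref{eq:model} gives $\|\Phi_\eps-I\|<1/3$. This proves the eigenvalue bound. It also shows that all partial cross-spectra are analytic and uniformly bounded on that disc. By Cauchy's estimate, their Taylor remainders after degree $j$ are $O((L|\eps|)^{j+1})$ for $|\eps|\le\eps_0$. From now on $\eps$ is real, $0<|\eps|\le\eps_0$, and $\Phi=\Phi_\eps$.

\subsection{Adjacent pairs}
For adjacent $u,v$ and any $S$,
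\[
\Phi_{uv\cdot S}=\ii\eps J_{uv}+O(L^2\eps^2),\qquad \Im W_v[u]=\frac{\eps J_{vu}}{1+\eps^2Q_{vv}} .
\]
Both have modulus at least $|\eps|/(2L)\ge\eps^4$.

\subsection{The non-adjacent pair}
By (G2), $S^*$ d-separates $a$ and $b$, so $\Phi_{ab\cdot S^*}=0$. It remains to prove that $|\Phi_{ab\cdot S}|\ge\eps^4$ for every other $S\subseteq V\setminus\{a,b\}$. We continue to use $c$, $v$ and $z_v$ as indices for the corresponding linear combinations of halves.

The coordinate $z_c$ has PSD $1$ and is uncorrelated with $c$ and with every node outside $\{a,b\}$. With $U(S)=\Phi_{cS}\Phi_{SS}^{-1}\Phi_{Sc}$, it follows that
\begin{equation}\label{eq:diff}
\Phi_{ab\cdot S}=\tfrac12\big(\Phi_{cc}-1-U(S)\big)=\tfrac12\big(U(S^*)-U(S)\big).
\end{equation}
Let $g=(J_{cS})^\top$ and $f=P_{Sc}$. By \eqref{eq:taylor},
\[
\Phi_{cS}=\ii\eps\,(g^\top+\ii\eps f^\top+\eps^2\Theta_{cS}+\cdots),\qquad
\Phi_{SS}^{-1}=I-\ii\eps J_{SS}+\eps^2\big(P_{SS}-(J_{SS})^2\big)+\cdots .
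\]
Multiplying out, and using the antisymmetry of $J_{SS}$, gives
\begin{equation}\label{eq:U}
U(S)=\eps^2\|g\|^2+\eps^4\Psi(S)+O(L^5|\eps|^5),\qquad
\Psi(S)=\|f+J_{SS}\,g\|^2+g^\top P_{SS}\,g+2\Theta_{cS}\,g .
\end{equation}

\paragraph{The second-order term counts nodes.}
The entry of $g$ is $B^2$ at a literal and $1/\sqrt2$ at a half of a case. At a half of an auxiliary node it has modulus at least $B^5/2$. Call $S$ \emph{balanced} if it contains no auxiliary half, exactly $r$ literals and exactly $2m$ halves of cases. The set $S^*$ is balanced, and every balanced set has $\|g\|^2=rB^4+m$.

For an unbalanced set, $\|g\|^2$ differs from this value by at least $1/2$. Indeed, one auxiliary half already makes it too large, and the halves of cases contribute at most $3m<B^4$ in total. So for unbalanced $S$,
\[
|U(S)-U(S^*)|\ge\eps^2/2-O(L^3|\eps|^3)\ge2\eps^4 .
\]

\paragraph{The fourth-order term checks the formula.}
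\begin{lemma}\label{lem:psi}
For balanced $S$,
\[
\Psi(S)=2B^4\sum_{\{u,\bar u\}\subseteq S}\big(P_{u\bar u}+(J_{u\bar u})^2\big)
+\frac{B^{10}}2\sum_{v^\pm\in S}|\cL(v)\setminus S|^2+\tO(B^9).
\]
The first sum is over the variables with both literals in $S$, and the second is over the halves in $S$.
\end{lemma}
\pf Below, $u$ is a literal and $v$ is a case. We collect three groups of estimates.

(E1) Let $x,x'$ be literals or cases that are equal or lie in different classes. Some setting chooses both. By (F1), the entries of $\Phi$ on $x,x',c$ are then those of the template. The template without $c$ does not depend on $B$, and in the template $\Phi_{cx}=\ii\eps\sum_wM^0_{cw}\Phi_{wx}$. Hence
\[
|J_{xx'}|\le1,\qquad P_{xx'}=\tO(1),\qquad P_{cx},\ \Theta_{cx}=\tO(B^2).
\]

(E2) On the literals, the cases and the coordinates $z_v$ of cases, all entries of $J$ are $O(B^4)$ and all entries of $P$ are $\tO(B^8)$. To see this, note that the rows containing $B^5$ can be appended last, and that all other entries are $O(B^4)$.

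(E3) We have $J_{z_vu}=B^3[u\in\cL(v)]$ and $J_{z_vc}=0$. Before the change of coordinates, column $z_v$ is zero off the diagonal. So for $x\ne z_v$ in those coordinates,
\[
\Phi_{z_vx}=\ii\eps\Big(\kappa_v\Phi_{vx}+\nu_v\Phi_{z_vx}+B^3\sum_{w\in\cL(v)}\Phi_{wx}\Big).
\]
Compare the coefficients of $\eps^2$ and $\eps^3$, using $J_{wc}=-B^2$ for literals $w$, $J_{vc}=-1$, (E1) and (E2). This gives
\[
P_{z_vc}=-B^5|\cL(v)|+O(B^4),\qquad P_{z_vu}=O(B^7),\qquad \Theta_{z_vc}=\tO(B^9).
\]

Recall that $g$ equals $B^2$ on literals and $1/\sqrt2$ on halves. The estimates give
\[
\Theta_{cS}\,g=\tO(B^9),\qquad g^\top P_{SS}\,g=2B^4\sum_{\{u,\bar u\}\subseteq S}P_{u\bar u}+\tO(B^9).
\]
At a literal $u\in S$,
\[
(f+J_{SS}\,g)_u=B^2J_{u\bar u}\,[\bar u\in S]+\tO(B^3),
\]
and the square of this is $B^4(J_{u\bar u})^2[\bar u\in S]+\tO(B^9)$. At a half $v^\pm\in S$,
\[
f_{v^\pm}=\mp\frac{B^5}{\sqrt2}|\cL(v)|+\tO(B^4),\qquad
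(J_{SS}\,g)_{v^\pm}=\pm\frac{B^5}{\sqrt2}|\cL(v)\cap S|+\tO(B^4),
\]
and the square of their sum is $\frac12B^{10}|\cL(v)\setminus S|^2+\tO(B^9)$. Adding these terms proves the lemma. \done

Take $B$ so large that the error term in Lemma~\ref{lem:psi} is at most $B^{10}/8$ and that $B^2\ge10m$. Both sums vanish for $S^*$, so $|\Psi(S^*)|\le B^{10}/8$. Let $S$ be balanced. There are three possibilities.
\begin{enumerate}
\item Some variable has both literals in $S$. By (F4), the first term is at most $-2B^{12}$, while the second is at most $9mB^{10}$. Hence $\Psi(S)\le-B^{12}$.
\item No variable has both literals in $S$, and some half $v^\pm\in S$ has $\cL(v)\not\subseteq S$. Then $\Psi(S)\ge3B^{10}/8$.
\item Neither holds. Then the $r$ literals in $S$ form an assignment, and each of the $2m$ halves in $S$ belongs to a case that this assignment enables. A clause has at most one enabled case. So every clause is satisfied, and $S$ contains both halves of each enabled case. By uniqueness of the satisfying assignment, $S=S^*$.
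\end{enumerate}
Thus every balanced $S\ne S^*$ has $|\Psi(S)-\Psi(S^*)|\ge B^{10}/4$. By \eqref{eq:U},
\[
|U(S)-U(S^*)|\ge\eps^4\big(B^{10}/4-O(L^5\eps_0)\big)\ge2\eps^4 .
\]
Together with the unbalanced case and \eqref{eq:diff}, this gives $|\Phi_{ab\cdot S}|\ge\eps^4$ for all $S\ne S^*$. The model is therefore faithful with margin $\eps^4$, which completes the proof of Theorem~\ref{thm:encode}. \done

\end{document}
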